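\documentclass[preprint,11pt]{revtex4}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand*{\T}{\mathbb{T}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\Dir}{\mathcal{D}}
\newcommand*{\V}{\mathcal{V}}
\newcommand*{\Comp}{\mathcal{C}}
\newcommand*{\Oc}{\widehat{\Omega}}
\newcommand*{\Cor}{\mathrm{Cor}_*}
\newcommand*{\Law}{\mathrm{Law}}
\newcommand*{\step}[1]{\medskip\noindent{\bf #1}}
\newcommand*{\finish}{\hfill$\square$\medskip}

\begin{document}

\title{Gridlock lower bounds for straight event-chain Monte Carlo in hard-disk systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Straight event-chain Monte Carlo samples hard disks through chains of collisions along a fixed direction. Monemvassitis, Guillin and Michel described it as a piecewise deterministic Markov process, and raised the questions of its uniform ergodicity and of the dependence of its convergence rate on the number $N$ of disks. We prove limits on both, for disks of unit diameter in a periodic square box of side $L\ge4$, with configurations compared up to translation. For $2\le N\le(L-2)^2$, the usual two-direction process with Poisson refreshment is uniformly ergodic if and only if $N<\sqrt2L$. At any fixed packing fraction in $(0,\pi/4)$ and for all large $N$, the $L^2$ relaxation time is at least $\exp(c\sqrt N)$ chains, and the asymptotic convergence rate from every starting point is at most $\exp(-c\sqrt N)$ per chain. These two bounds hold inside the connected component of a square-lattice configuration, for any finite set of directions and any law of the chain lengths. They come from very rare configurations close to a contact network, which we bring exponentially close to mechanical equilibrium without tuning the size of the box.
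\end{abstract}

\maketitle

\section{Introduction}

Hard disks in a periodic box were the first system sampled by a Markov chain \cite{Metropolis}, and they remain a standard test for new algorithms. One of the most successful is straight event-chain Monte Carlo (ECMC) \cite{BKW}, which was used to establish the melting scenario of the model numerically \cite{BK}. Rigorous rates of convergence, on the other hand, are mostly known for reversible schemes. The Metropolis algorithm that proposes a uniform new position for one of the $N$ disks mixes in $O(N\log N)$ steps at packing fractions below $1/8$ \cite{KMM}, and even up to $0.154$ \cite{HM}. Its local version was analysed in \cite{DLM} when the sum of the diameters is small compared with the side $L$ of the box. It is natural to expect that ECMC also converges at a polynomial rate, at least in a dilute gas.

Monemvassitis, Guillin and Michel \cite{MGM} cast ECMC as a piecewise deterministic Markov process, proved invariance for a large class of refreshment strategies, and studied ergodicity under a condition that allows packing fractions up to about $0.076$. They asked for an exponential rate with an explicit dependence on $N$, and for the influence of the refreshment strategy on the speed of convergence. They also took a first step towards uniform ergodicity, for which they expected hard disks to require a stronger density condition.

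The closest earlier work on obstructions is that of H\"ollmer, Noirault, Li, Maggs and Krauth \cite{HNLMK}. They start from the sparse locally jammed packings of B\"or\"oczky and Kahle \cite{Boroczky,Kahle}, which use about $10L$ disks of unit diameter, and observe that these packings are rigid under motions along a single direction. They find, by scaling arguments and simulations, that the escape time diverges as the gaps between the disks close. This already points to a failure of uniform ergodicity. It does not locate the threshold, and it does not bound the rate of convergence in terms of $N$. We take from \cite{HNLMK} the idea of one-directional rigidity and the word \emph{gridlock}, and from Kapfer and Krauth \cite{KK} the observation that the constraints along a chain are linear.

In this work we show that the threshold for uniform ergodicity is exactly $N=\sqrt2L$, in the range $L\ge4$, $N\le(L-2)^2$. We then show that no polynomial rate exists, even in a dilute gas: at a fixed packing fraction below $\pi/4$, the relaxation time is at least $\exp(c\sqrt N)$ chains. The bound holds for every large box and whatever the chain lengths. It also holds inside the connected component of a square-lattice configuration, so it is not caused by a disconnected state space. The main step is the construction of a network of touching disks whose forces balance up to an exponentially small error. The side $L$ is an arbitrary real number while a row of disks has integer length, and we reconcile the two by using the lengths of the rows as the digits of an expansion.

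Section~\ref{sec:setting} describes the process and states the results. Section~\ref{sec:gridlock} shows how an almost balanced network slows it down. We build the network and bound the rate in Section~\ref{sec:slow}, and determine the threshold in Section~\ref{sec:threshold}. Section~\ref{sec:scope} discusses the scope of the bounds.

\section{Straight event-chain Monte Carlo for hard disks}
\label{sec:setting}

\subsection{Hard-disk systems}

The diameter of the disks is the unit of length. Throughout, $L\ge4$ is real, $N\ge2$, and $\T=(\R/L\Z)^2$ carries the periodic distance $d$. The packing fraction is $\eta=\pi N/(4L^2)$. For $x\in\T^N$, set
\[
\rho(x)=\min_{i\ne j}d(x_i,x_j),\qquad \Omega=\{\rho>1\},\qquad \Oc=\{\rho\ge1\}.
\]
The target $\pi_\Omega$ is the uniform distribution on $\Omega$. For a connected component $\Comp$ of $\Omega$, we write $\pi_\Comp$ for the uniform distribution on $\Comp$.

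Let $q=\lceil L\rceil-1$. The \emph{grid} is the square lattice of $q^2$ sites in $\T$, with spacing $L/q\in(1,4/3]$. A \emph{grid component} is a component of $\Omega$ that contains a configuration with all centres on the grid. In such a configuration, a disk can move to an adjacent empty site without leaving $\Omega$. These moves connect any two sets of $N$ occupied sites, so all grid components are relabellings of one another.

\subsection{Chains and slides}

Let $\Dir$ be a finite set of unit vectors. The \emph{standard} choice is $\Dir=\{u_1,u_2\}$, with $u_1=(1,0)$ and $u_2=(0,1)$. The state $(X_t,V_t)$ of the process consists of a configuration and a variable $v=(u,i)\in\V=\Dir\times\{1,\dots,N\}$. Disk $i$ moves with velocity $u$ while the others are at rest. When it hits a disk $j$, the variable becomes $(u,j)$. At refreshment times, which do not depend on the configuration, $v$ is resampled uniformly. The part of the trajectory between two refreshments is a \emph{chain}. Under \emph{Poisson refreshment}, the chain lengths are independent exponential variables of rate $\lambda>0$. We also consider the \emph{isotropic} variant, in which $u$ is resampled uniformly on the circle.

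Grazing contacts do not transfer the label. Simultaneous collisions and closed loops of contacts concern a null set of initial states. They may be handled by any translation-invariant Markov rule that keeps the direction and creates no overlap, such as freezing the configuration until the next refreshment.

For each direction, the motion preserves the product of $\pi_\Omega$ and the uniform law of the label \cite{BKW,MGM}. This invariance is the only result we use from \cite{MGM}. Almost every trajectory meets the boundary of $\Omega$ only at isolated times, with a single pair in contact, and so does not change component. Hence $\pi_\Comp$ is preserved in the same way.

Our lower bounds rely on one feature of a chain. A \emph{slide} of direction $u$ is a path in $\Oc$ of the form
\[
x_i(s)=x_i(0)+\xi_i(s)\,u,\qquad 1\le i\le N,
\]
where the $\xi_i$ are continuous real functions vanishing at $0$. Every chain is a slide, whatever its length, and so is every move of the polytope sampler of \cite{KK}. A slide run backwards is again a slide.

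\subsection{Results and schemes of proofs}

With the standard directions, the sum of all $2N$ coordinates increases at unit speed modulo $L$. Started from a point, $X_t$ therefore has a singular law at all times. To remove this trivial obstruction, we compare configurations up to a common translation of the disks. We set
\[
\|\mu-\mu'\|_*=\sup_A|\mu(A)-\mu'(A)|,\qquad
\Cor(Y,Y')=\sup_{f,g}\mathrm{Corr}\big(f(Y),g(Y')\big),
\]
where the Borel sets $A$ and the functions $f,g$ are translation invariant, with finite positive variances. Under Poisson refreshment, $\|P_t\|_\Comp$ denotes the norm of the semigroup on the centred, translation-invariant, square-integrable functions of $(x,v)$, for the stationary law on $\Comp$. The \emph{relaxation time} is the time that $\|P_t\|_\Comp$, or the stationary correlation $\Cor$, takes to fall to $1/e$.

\begin{theorem}\label{th:slow}
Fix a finite set $\Dir$ of directions and $\theta\in(0,1)$. There are $c,C>0$ with the following property. Suppose that
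\begin{equation}\label{eq:range}
CL\log L\le N\le(1-\theta)L^2,
\end{equation}
let $\Comp$ be a grid component, and set $\nu=\exp(-cN/L)$.
\begin{enumerate}
\item[(a)] For every $x\in\Comp$ there is $a(x)>0$ such that, for all $n\ge1$, any random configuration $Y_n$ obtained from $x$ by $n$ slides with directions in $\Dir$ satisfies
\[
\|\Law(Y_n)-\pi_\Comp\|_*\ge a(x)\,e^{-\nu n}.
\]
\item[(b)] If $Y_n$ is obtained from $Y_0$ by $n$ such slides and both have law $\pi_\Comp$, then $\Cor(Y_0,Y_n)\ge e^{-\nu n}$.
\item[(c)] Under Poisson refreshment of any rate $\lambda$, with directions in $\Dir$ or isotropic directions, $\|P_t\|_\Comp\ge e^{-\nu\lambda t}$ for all $t\ge0$.
\end{enumerate}
If the upper bound in \eqref{eq:range} is relaxed to $(2/\sqrt3-\theta)L^2$, then (a)--(c) hold for at least one component $\Comp$.
\end{theorem}

Since $N/L=\sqrt{4\eta N/\pi}$, the relaxation time at fixed $\eta$ is at least $\exp(c'\sqrt N)$ chains. This applies to the grid components for $\eta<\pi/4$, and to some component for every $\eta$ below close packing. Parts (a) and (b) cover all the refreshment strategies of \cite{MGM}. Part (a) also covers rules that choose the labels, directions and chain lengths after looking at the configuration.

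\begin{theorem}\label{th:threshold}
Consider the standard directions, with Poisson refreshment of any rate, and $L\ge4$.
\begin{enumerate}
\item[(a)] If $2\le N<\sqrt2L$, then $\Omega$ is connected and there are $K,\gamma>0$, depending on $N,L,\lambda$, such that for all $t\ge0$,
\[
\sup_{(x,v)\in\Omega\times\V}\|\mathbb{P}_{(x,v)}(X_t\in\cdot)-\pi_\Omega\|_*\le Ke^{-\gamma t}.
\]
\item[(b)] If $\sqrt2L\le N\le(L-2)^2$, there is a component $\Comp$ such that for all $t\ge0$,
\[
\sup_{(x,v)\in\Comp\times\V}\|\mathbb{P}_{(x,v)}(X_t\in\cdot)-\pi_\Comp\|_*=1.
\]
The same holds with $\pi_\Omega$ in place of $\pi_\Comp$.
\end{enumerate}
\end{theorem}

Both lower bounds come from networks of contacts that wind around the torus. Near such a network, a slide almost conserves a weighted sum of the gaps, with weights that depend on its direction. The gaps can then open or close only through changes of direction, and each change gains at most the ratio between two systems of weights. A diagonal ring of $\lceil\sqrt2L\rceil$ disks makes this ratio finite, which gives Theorem~\ref{th:threshold}(b). With fewer disks, one of the two axes is always free, which gives Theorem~\ref{th:threshold}(a). For Theorem~\ref{th:slow}, we make the ratio exponentially close to $1$.

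\section{Gridlocks}
\label{sec:gridlock}

\subsection{Definition}

Let $\Dir^*$ be a non-empty closed set of unit vectors and let $\kappa>0$. Consider a configuration $p\in\Oc$ and a non-empty set $E$ of pairs of touching disks, called \emph{links}. Each link is given an orientation $(i,j)$, and $\Delta_{ij}$ is the unit vector from $p_i$ to $p_j$. We call $(p,E)$ a \emph{$\kappa$-gridlock} for $\Dir^*$, attached to the component $\Comp$, if the following two conditions hold.
\begin{enumerate}
\item[(G1)] We have $\langle\Delta_{ij},u\rangle\ne0$ for all links and all $u\in\Dir^*$. There are weights $\omega_{ij}>0$ and, for each $u\in\Dir^*$, weights $\omega^u_{ij}\in[e^{-\kappa}\omega_{ij},e^{\kappa}\omega_{ij}]$ such that
\begin{equation}\label{eq:balance}
\sum_{(i,j)\in E}\omega^u_{ij}\langle\Delta_{ij},u\rangle(\xi_j-\xi_i)=0\qquad\text{for all }\xi\in\R^N.
\end{equation}
\item[(G2)] There are $k>0$ and a continuous path $p(s)$ such that $d(p_i(s),p_i)=O(s)$ for all $i$, and such that $\rho(p(s))\ge1+ks^2$ and $p(s)\in\Comp$ for small $s>0$.
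\end{enumerate}
If the weights were the same for two independent directions, \eqref{eq:balance} would define an equilibrium stress, as in the rigidity theory and Morse theory of packings \cite{Connelly,BBK}. Condition (G1) is a relaxation of that notion, and it can be met without adjusting $L$.

\subsection{Confinement near a gridlock}

\begin{lemma}\label{lem:trap}
Given a $\kappa$-gridlock attached to $\Comp$, there are $\epsilon_0,c_0>0$ and translation-invariant closed sets $A_\epsilon\subset\Oc$, increasing with $\epsilon\in(0,\epsilon_0]$, such that:
\begin{enumerate}
\item[(i)] no point of $\Omega$ belongs to all the $A_\epsilon$;
\item[(ii)] $\pi_\Comp(A_\epsilon)\ge c_0\epsilon^{4N}$;
\item[(iii)] if $e^{4\kappa}\epsilon\le\epsilon_0$, a slide with direction in $\Dir^*$ that starts in $A_\epsilon$ stays in $A_{e^{4\kappa}\epsilon}$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Let $\beta>0$ be the minimum of $|\langle\Delta_{ij},u\rangle|$ over $E\times\Dir^*$, and set
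\[
r=\tfrac12\beta(1-e^{-\kappa}),\qquad R(x)=\max_{(i,j)\in E}d(x_j-x_i,\Delta_{ij}).
\]
For $x\in\Oc$ with $R(x)\le r$, let $\Delta_{ij}(x)\in\R^2$ be the representative of $x_j-x_i$ closest to $\Delta_{ij}$. Define the gaps and their weighted sum by
\[
g_{ij}(x)=|\Delta_{ij}(x)|^2-1\ge0,\qquad \Sigma(x)=\sum_E\omega_{ij}\,g_{ij}(x).
\]

Consider a slide from $x$ to $x'$, with direction $u\in\Dir^*$ and displacements $\xi_i$, that stays in $\{R\le r\}$. By continuity, $\Delta_{ij}(x')=\Delta_{ij}(x)+(\xi_j-\xi_i)u$. Therefore
\begin{equation}\label{eq:gap}
g_{ij}(x')-g_{ij}(x)=2\gamma_{ij}\langle\Delta_{ij},u\rangle(\xi_j-\xi_i),\qquad
\gamma_{ij}=\frac{\langle\Delta_{ij}(x)+\Delta_{ij}(x'),u\rangle}{2\langle\Delta_{ij},u\rangle}.
\end{equation}
We have $|\gamma_{ij}-1|\le r/\beta$, so $\gamma_{ij}\in[e^{-\kappa},e^\kappa]$. Combining \eqref{eq:gap} with \eqref{eq:balance} gives the exact identity
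\[
\sum_E\frac{\omega_{ij}^u}{\gamma_{ij}}\,g_{ij}(x')=\sum_E\frac{\omega_{ij}^u}{\gamma_{ij}}\,g_{ij}(x).
\]
All its terms are non-negative, so $\Sigma(x')\le e^{4\kappa}\Sigma(x)$. In particular, both $g_{ij}(x)$ and $g_{ij}(x')$ lie in $[0,e^{4\kappa}\Sigma(x)/\omega_{ij}]$. By \eqref{eq:gap}, it follows that $|\xi_j-\xi_i|\le K\Sigma(x)$, where $K=e^{5\kappa}/(2\beta\min_E\omega_{ij})$. We have shown that
\begin{equation}\label{eq:onestep}
\Sigma(x')\le e^{4\kappa}\Sigma(x),\qquad R(x')\le R(x)+K\Sigma(x).
\end{equation}

Now set $M=K/(e^{4\kappa}-1)$, $\epsilon_0=r/(2M)$ and
\[
A_\epsilon=\{x\in\Oc:\ R(x)\le M\epsilon,\ \Sigma(x)\le\epsilon\}.
\]
Take a slide as in (iii). As long as $R\le r$, \eqref{eq:onestep} gives $\Sigma\le e^{4\kappa}\epsilon$ and $R\le(M+K)\epsilon=Me^{4\kappa}\epsilon\le r/2$. Thus $R$ never reaches $r$, and (iii) follows.

Property (i) holds because the gaps are positive on $\Omega$. For (ii), note that $g_{ij}\le3R$. Take $s$ to be a small constant times $\epsilon$. By (G2), every configuration with $d(x_i,p_i(s))<ks^2/3$ for all $i$ lies in $\Comp\cap A_\epsilon$. These configurations have volume proportional to $\epsilon^{4N}$. \finish

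The disks that belong to no link may collide freely with the network, since the proof uses only the constraints $g_{ij}\ge0$.

\begin{lemma}\label{lem:rates}
Suppose that a $\kappa$-gridlock for $\Dir^*$ is attached to $\Comp$. All slides below have directions in $\Dir^*$.
\begin{enumerate}
\item[(a)] For every $x\in\Omega$ there is $a(x)>0$ such that, for all $n\ge1$, any $Y_n$ obtained from $x$ by $n$ slides satisfies $\|\Law(Y_n)-\pi_\Comp\|_*\ge a(x)e^{-16N\kappa n}$.
\item[(b)] Let $Y$ and $Y'$ have law $\pi_\Comp$, and let $n\ge1$. Suppose that $Y'$ is obtained from $Y$ by at most $n$ slides on an event $F$ that is independent of $Y$ and has positive probability. Then $\Cor(Y,Y')\ge\mathbb{P}(F)e^{-8N\kappa n}$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Write $b=e^{4\kappa n}$ and $\mu(\epsilon)=\pi_\Comp(A_\epsilon)$.

For (a), choose $\epsilon_x\le\epsilon_0$ with $x\notin A_{\epsilon_x}$. If $Y_n$ belonged to $A_{\epsilon_x/b}$, running the slides backwards would give $x\in A_{\epsilon_x}$. So $Y_n$ avoids $A_{\epsilon_x/b}$, which has measure at least $c_0\epsilon_x^{4N}b^{-4N}$.

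For (b), let $f$ and $g$ be the indicators of $A_\epsilon$ and $A_{b\epsilon}$, with $\epsilon$ small. Lemma~\ref{lem:trap}(iii) gives $\mathbb{E}[f(Y)g(Y')]\ge\mathbb{P}(F)\mu(\epsilon)$. By Lemma~\ref{lem:trap}(i), $\mu(b\epsilon)\to0$ as $\epsilon\to0$. For small $\epsilon$ we thus have
\[
\mathrm{Corr}\big(f(Y),g(Y')\big)\ge\big(\mathbb{P}(F)-\mu(b\epsilon)\big)\sqrt{\mu(\epsilon)/\mu(b\epsilon)}.
\]
Finally, $\limsup_{\epsilon\to0}\mu(\epsilon)/\mu(b\epsilon)\ge b^{-4N}$. Otherwise, iteration would give $\mu(b^{-l}\epsilon_0)=o(b^{-4Nl})$ as $l\to\infty$, contradicting Lemma~\ref{lem:trap}(ii). \finish

The constants $c_0$ and $\epsilon_0$ do not enter these rates. It remains only to make $\kappa$ small.

\section{Slow relaxation in every large box}
\label{sec:slow}

\subsection{A balanced web with almost integer edges}

\begin{lemma}\label{lem:web}
There is an absolute constant $\Lambda_0\ge300$ such that the following holds. Let $\Lambda\ge\Lambda_0$ be real, let $m\ge3$ be an integer, and set
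\[
S=12m\Lambda,\qquad\delta=12\,(2/3)^m.
\]
There is an $S\Z^2$-periodic graph in the plane, with straight edges, such that:
\begin{enumerate}
\item[(W1)] The edges carry periodic tensions $T>0$ with $\sum T\,w=0$ at each vertex, where $w$ runs over the unit vectors along the edges leaving that vertex.
\item[(W2)] The length of each edge lies in $[\ell-\delta,\ell]$ for some even integer $\ell$.
\item[(W3)] Distinct vertices are at distance at least $\Lambda$, and so are edges with no common vertex. Edges with a common vertex meet at an angle of at least $62^\circ$. Each edge is within an angle $O(1/\Lambda)$, uniformly in $m$, of a line of slope $\pm2$, $\pm1/2$ or $\infty$.
\item[(W4)] All degrees are at least $3$, and the total length in a period cell is at most $S^2/\Lambda$.
\end{enumerate}
\end{lemma}

We call this graph the \emph{web}. To prove the lemma, we first describe a model graph, then check that it remains balanced under bounded displacements of its vertices, and finally use these displacements to adjust the lengths.

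\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.3]
\fill[black!8] (-3,0) rectangle (3,24);
\foreach \xx/\sg in {-6/-1,0/1,6/-1,12/1}{
\begin{scope}[shift={(\xx,0)},xscale=\sg]
\draw[thick] (-1,0)--(-1,4)--(1,8)--(-1,12)--(1,16);
\draw (-1,4)--(-3,5) (1,8)--(3,9) (-1,12)--(-3,13) (1,16)--(3,17) (1,16)--(-3,18);
\draw[thick] (-3,5)--(-3,24) (3,9)--(3,24);
\end{scope}}
\draw[dashed] (-9,0)--(15,0) (-9,24)--(15,24);
\node[right] at (-1,3.7) {\scriptsize $z_1$};
\node[left] at (1,8) {\scriptsize $z_2$};
\node[right] at (-1,12) {\scriptsize $z_3$};
\node[above] at (1,16.1) {\scriptsize $z_4$};
\node[below] at (-3,4.9) {\scriptsize $b_1$};
\node[below] at (3,8.9) {\scriptsize $b_2$};
\node[right] at (-3.1,18.7) {\scriptsize $b_5$};
\end{tikzpicture}
\caption{The model graph for $m=4$. The shaded rectangle is reflected in its four sides. Each edge will be replaced by a long row of touching disks.}
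\label{fig:web}
\end{figure}

\step{(i) The model graph.} In the rectangle $[-3,3]\times[0,6m]$, consider the points
\[
z_j=\big((-1)^j,\,4j\big),\quad b_j=\big(3(-1)^j,\,4j+1\big)\quad(1\le j\le m),\qquad
b_{m+1}=\big(3(-1)^{m+1},\,4m+2\big).
\]
The points $b_j$ lie on the vertical sides and are called \emph{anchors}. Draw the following segments (Figure~\ref{fig:web}):
\begin{itemize}
\item the zigzag $z_1z_2\cdots z_m$;
\item the \emph{ties} $z_jb_j$ for $1\le j\le m$, and a last tie $z_mb_{m+1}$;
\item the vertical \emph{stem} from $z_1$ to the bottom side;
\item on each vertical side, a \emph{rail} from the lowest anchor to the top side, subdivided at the anchors.
\end{itemize}
Extend the picture to the plane by repeated reflection in the sides of the rectangle. The stem forms a single edge with its mirror image, and so does the top segment of each rail. All vertices then have degree $3$ or $4$.

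In this graph, distinct vertices are at distance at least $2$. Two edges with no common vertex are separated by a horizontal or vertical strip of width $2$. The smallest angle at a vertex is $\arctan2>63^\circ$, between a tie and a rail. The length drawn in one closed rectangle is less than $21m$.

Now dilate the picture by $\Lambda$, so that a period cell of side $S$ consists of $4m$ rectangles. We allow each $z_j$ to move by at most $7$ and each anchor to move vertically by at most $1$, keeping the stem vertical and keeping all mirror symmetries. The edge directions change by $O(1/\Lambda)$. If $\Lambda_0$ is large, (W3) and (W4) hold for all such displacements.

\step{(ii) Tensions.} In the model graph, the three edge directions at $z_j$ satisfy, up to a reflection,
\begin{align*}
5\,(0,-1)+2\,(1,2)+(-2,1)&=0 &&(j=1),\\
5\,(-1,-2)+3\,(-1,2)+4\,(2,1)&=0 &&(1<j<m),\\
4\,(-1,-2)+5\,(2,1)+3\,(-2,1)&=0 &&(j=m).
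\end{align*}
In each line, the first vector is along the edge below $z_j$, and no two vectors are parallel. A relation with positive coefficients therefore persists after the displacements, if $\Lambda_0$ is large. Give the stem tension $1$. Balance at $z_1,z_2,\dots,z_m$ then determines, in turn, positive tensions on the zigzag and on all the ties. Extend them by reflection.

At an anchor, the tie and its mirror image both point downwards, and their horizontal components cancel. Going up a rail, define the tension above each anchor as the downward pull of these two ties plus the tension below the anchor, the latter being zero at the lowest anchor. These tensions are positive and balance every anchor. The top edge of a rail receives the same tension from both of its ends, by symmetry. This proves (W1) for all the allowed displacements.

\step{(iii) Lengths of the rails and ties.} Move each anchor vertically by at most $1$, so that its distance to the top side is an even integer. All rail edges now have even length. The anchors stay fixed from now on.

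For $1\le j\le m$, choose a circle centred at $b_j$, of even integer radius, that passes within distance $1$ of the dilated model position of $z_j$. Parametrise it by arc length as $z_j(s)$, $|s|\le6$, oriented upwards and with $z_j(0)$ closest to that position. These are allowed displacements, and the tie $z_j(s)b_j$ has even length for every $s$.

The remaining edges are the stem, the zigzag edges and the last tie. Their lengths are
\begin{gather*}
F_0(s)=2\langle z_1(s),u_2\rangle,\qquad F_m(s)=|b_{m+1}-z_m(s)|,\\
F_j(s,s')=|z_{j+1}(s')-z_j(s)|\qquad(1\le j<m).
\end{gather*}
The tangent $z_j'(s)$ is orthogonal to the tie, so it equals $((-1)^{j+1},2)/\sqrt5+O(1/\Lambda)$. Up to errors $O(1/\Lambda)$, uniform in $j$ and $m$, we obtain
\[
F_0'=\frac4{\sqrt5},\qquad\partial_sF_j=-1,\qquad\partial_{s'}F_j=\frac35,\qquad F_m'=-\frac45.
\]
For large $\Lambda_0$ and all $s,s'\in[-6,6]$, we thus have
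\begin{equation}\label{eq:derivatives}
1\le F_0'\le2,\qquad\partial_sF_j\le-0.96,\qquad0.5\le\partial_{s'}F_j\le0.64,\qquad F_m'\le-0.5.
\end{equation}

\step{(iv) Choice of the digits.} When the length of a zigzag edge is fixed, a motion of its upper end is transmitted to its lower end with a factor at most $2/3$. We use this as one uses the digits of an expansion in a non-integer base \cite{Renyi}. Define
\begin{align*}
Z_m&=\{s\in[-6,6]:F_m(s)\in2\Z\},\\
Z_j&=\{s\in[-6,6]:F_j(s,s')\in2\Z\text{ for some }s'\in Z_{j+1}\}\qquad(1\le j<m).
\end{align*}
We claim that every $s\in[-4,4]$ is within distance $\delta_j=2(2/3)^{m-j}$ of a point of $Z_j$.

For $j=m$, this holds because $F_m$ varies by at least $2$ on $[s-2,s+2]$. Suppose that it holds for $j+1$, and fix $s\in[-4,4]$. By \eqref{eq:derivatives}, there is $s'\in[-2,2]$ for which $\ell=F_j(s,s')$ is an even integer. Choose $s''\in Z_{j+1}$ with $|s''-s'|\le\delta_{j+1}$. Then $|F_j(s,s'')-\ell|\le0.64\,\delta_{j+1}$. By \eqref{eq:derivatives} again, $F_j(\tilde s,s'')=\ell$ for some $\tilde s$ with
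\[
|\tilde s-s|\le\frac{0.64}{0.96}\,\delta_{j+1}=\delta_j\le2.
\]
This point belongs to $Z_j$, and the claim follows.

Choose $s^*\in[-1,1]$ for which $\ell=F_0(s^*)$ is an even integer. The claim, applied to $s^*-\delta_1$, gives $s_1\in Z_1\cap[s^*-2\delta_1,s^*]$. Then $F_0(s_1)\in[\ell-4\delta_1,\ell]=[\ell-\delta,\ell]$. By the definition of the $Z_j$, there are $s_2,\dots,s_m$ for which all zigzag edges and the last tie have even length. The vertices $z_j(s_j)$ give (W2), and Lemma~\ref{lem:web} is proved. \finish

\subsection{Proof of Theorem~\ref{th:slow}}

\step{(i) Fitting the web in the box.} Identify $\R^2$ with $\mathbb{C}$. Choose a non-zero Gaussian integer $\zeta$ such that, after multiplication by $|\zeta|/\zeta$, none of the five directions listed in (W3) is orthogonal to a vector of $\Dir$. Only finitely many rotation angles are excluded, so such a $\zeta$ exists. For the standard directions, $\zeta=1+\mathrm{i}$ will do. For a small constant $\alpha>0$, set
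\[
S=L/|\zeta|,\qquad m=\lfloor\alpha N/L\rfloor,\qquad\Lambda=S/(12m).
\]
Since $N\le2L^2$ in both cases of the theorem,
\begin{equation}\label{eq:size}
L^2/\Lambda\le12|\zeta|\alpha N,\qquad\Lambda\ge1/(24|\zeta|\alpha).
\end{equation}
We first choose $\alpha\le1/(24|\zeta|)$ small, which makes $\Lambda$ as large as we wish. We then choose $C$ large, which makes $m$ and $L$ as large as we wish. All these choices depend only on $\Dir$ and $\theta$. In particular, we assume that $\sqrt\delta\le1/200$.

Rotate the web of Lemma~\ref{lem:web} by $|\zeta|/\zeta$. Its period lattice becomes $(L/\zeta)\Z[\mathrm{i}]$, which contains $L\Z[\mathrm{i}]$. It therefore defines a graph on $\T$, of total length at most $L^2/\Lambda$. Let
\[
\Dir^*=\{u:\ |u|=1,\ |\langle w,u\rangle|\ge\delta^{1/4}\text{ for every unit vector $w$ along an edge}\}.
\]
By (W3) and the choice of $\zeta$, we have $\Dir\subset\Dir^*$ when $\Lambda$ and $m$ are large.

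\step{(ii) Placing the disks.} Consider an edge from $A$ to $B$, with unit direction $w$, unit normal $w^\perp$, and even integer $\ell$ as in (W2). Write its length as $\ell\sqrt{1-h^2}$ with $h\ge0$, so that $h^2\le2\delta/\ell\le\delta$. Put disks at
\begin{equation}\label{eq:row}
A+i\sqrt{1-h^2}\,w+\mathbf{1}_{\{i\text{ odd}\}}\,h\,w^\perp,\qquad0\le i\le\ell.
\end{equation}
The two end disks are at $A$ and $B$, and are shared with the adjacent edges. Consecutive disks touch, and these pairs are the links. By (W4) and \eqref{eq:size}, we have used at most $\sum\ell\le2L^2/\Lambda\le N$ disks.

All other pairs are at distance greater than $1$. This is clear for two disks of the same edge, and for disks of edges with no common vertex. For two edges that meet at a vertex, any two of their disks other than the common one, one on each edge, are at distance at least $2\sqrt{1-\delta}\,\sin31^\circ-2\sqrt\delta>1.01$.

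Put the remaining disks on grid sites at distance greater than $20$ from the web. This excludes $O(L^2/\Lambda)$ of the $q^2\ge(L-1)^2$ sites, so at least $(1-\theta)L^2$ sites are available when $\Lambda$ and $L$ are large. For the last assertion of the theorem, replace the grid by the points in $[0,L-2]^2$ of a triangular lattice with spacing slightly greater than $1$. At least $(2/\sqrt3-\theta)L^2$ sites are then available. Call the resulting configuration $p$.

\step{(iii) The configuration is a gridlock.} Orient the links of each edge from $A$ to $B$. On an edge of tension $T$, set
\[
\omega_{ij}=T,\qquad\omega^u_{ij}=T\,\frac{\langle w,u\rangle}{\langle\Delta_{ij},u\rangle}\qquad(u\in\Dir^*).
\]
Since $|\Delta_{ij}-w|\le2\sqrt\delta$, the ratio $\langle\Delta_{ij},u\rangle/\langle w,u\rangle$ differs from $1$ by at most $2\delta^{1/4}\le1/2$. Hence the weights are well defined and positive, and $|\log(\omega_{ij}^u/\omega_{ij})|\le\kappa$, where
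\[
\kappa=4\delta^{1/4}.
\]
The sum in \eqref{eq:balance} telescopes along each edge to $T\langle w,u\rangle(\xi_B-\xi_A)$. The total vanishes by (W1), which proves (G1).

For (G2), obtain $p(s)$ by moving every disk of odd index by $s\,w^\perp$. The squared length of a link becomes $1+2hs+s^2\ge1+s^2$, while the other distances stay bounded away from $1$ for small $s$. Thus $p$ is a $\kappa$-gridlock for $\Dir^*$, attached to the component that contains $p(s)$ for small $s>0$.

\step{(iv) The component is a grid component.} Assume \eqref{eq:range}, so that the disks outside the web are on the grid. Start from $p(s)$, with $s>0$ small enough that $p(s)\in\Omega$ and $h+s\le1/100$ on every edge. We bring the disks of the web to the grid by three motions inside $\Omega$. They remain within distance $14$ of the web, so they never meet the other disks.

First, on each edge, raise the disks of index $40<i<\ell-40$ along $w^\perp$, simultaneously and at constant speeds. The displacements are $3,9,6,12$ for $i\equiv0,1,2,3\pmod4$ respectively. In every link, the odd disk is raised at least as much as the even one, so no link gets shorter. Non-consecutive disks of one edge remain more than $1.9$ apart along $w$. By (W3), the projection of a raised disk on its edge is at distance at least $35$ from every other edge. A raised disk therefore stays at distance at least $10$ from the disks of other edges. At the end of this motion, the raised disks are at least $3$ apart.

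Second, the disks that were not raised form one cluster around each vertex. Dilate each cluster about its vertex, by a factor increasing from $1$ to $3$. Distances inside a cluster increase, and end up greater than $3$. Different clusters stay far apart because $\Lambda\ge300$. The moving disks stay within $0.03$ of their edges, and hence at distance at least $2.97$ from all raised disks.

The disks of the web are now more than $2.9$ apart. Third, move each of them along a straight line to a nearest grid site. Each travels at most $(4/3)/\sqrt2<0.95$, so all distances remain greater than $1$.

The gridlock is therefore attached to a grid component. By relabelling, every grid component has a $\kappa$-gridlock attached to it.

\step{(v) The rates.} We have $\kappa\le8(2/3)^{m/4}\le9\exp(-\alpha N/(10L))$. Set $c=\alpha/20$. Since $N/L\ge C\log L$ and $N\le2L^2$, a large enough $C$ gives
\[
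18N\kappa\le\exp(-cN/L)=\nu.
\]
Parts (a) and (b) of the theorem now follow from Lemma~\ref{lem:rates}.

For (c), run the stationary process on $\Comp$ and set $n=\lfloor2\lambda t\rfloor+1$. Let $F$ be the event that at most $n$ chains occur in $[0,t]$ and that all their directions lie in $\Dir^*$. This event is independent of $X_0$. By Markov's inequality, the first requirement has probability at least $1/2$. The second is automatic for directions in $\Dir$. In the isotropic case, the web has at most $N$ edges, so each direction falls outside $\Dir^*$ with probability at most $N\delta^{1/4}=N\kappa/4$. In both cases, $\mathbb{P}(F)\ge\frac12e^{-N\kappa n}$. Lemma~\ref{lem:rates}(b) gives
\[
\|P_t\|_\Comp\ge\Cor(X_0,X_t)\ge\tfrac12\,e^{-9N\kappa(2\lambda t+1)}.
\]
Apply this at time $lt$, use $\|P_t\|_\Comp^l\ge\|P_{lt}\|_\Comp$, and let the integer $l$ tend to infinity. We obtain $\|P_t\|_\Comp\ge e^{-18N\kappa\lambda t}\ge e^{-\nu\lambda t}$. \finish

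\section{The threshold for uniform ergodicity}
\label{sec:threshold}

In this section the directions are the standard ones.

\subsection{Proof of Theorem~\ref{th:threshold}(b)}

Write $k=\lceil\sqrt2L\rceil=2j+\iota$ with $\iota\in\{0,1\}$, so that $6\le k\le N$. Define $\phi\in[0,\pi/2)$ by
\[
2j\cos\phi+\iota=\sqrt2L.
\]
Then $1-\cos\phi<1/6$, so $\phi<\pi/4$ and $\sin\phi<0.6$. Let $w=(1,1)/\sqrt2$. Form a ring of $k$ disks whose first $2j$ link vectors are alternately $\cos\phi\,w\pm\sin\phi\,w^\perp$, followed by one link vector $w$ if $\iota=1$. These vectors add up to $(L,L)$, so the ring closes on $\T$.

Place the ring so that all its centres are within $0.3$ of the diagonal of $\T$. In the plane, non-consecutive centres of one lift of the ring differ by at least $2\cos\phi>1$ along $w$. Different lifts are at least $L/\sqrt2-0.6>2$ apart. So the links are the only contacts of the ring.

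The grid sites whose two indices do not differ by $0$ or $\pm1$ modulo $q$ are at distance greater than $\sqrt2$ from the diagonal, and hence greater than $1.1$ from the centres of the ring. There are $q(q-3)\ge(L-1)(L-4)\ge N-k$ of them. Put the remaining disks on such sites.

Both coordinates of every link vector are positive. With the weights $\omega^u=1/\langle\Delta,u\rangle$, the sum in \eqref{eq:balance} telescopes around the ring. Thus (G1) holds with $\omega=1$ and some finite $\kappa$. For (G2), give the links length $1+s^2$ and define their angle by $(1+s^2)(2j\cos\phi(s)+\iota)=\sqrt2L$. Since $\arccos$ is H\"older continuous with exponent $1/2$, we have $\phi(s)-\phi=O(s)$. We have obtained a $\kappa$-gridlock, attached to some component $\Comp$.

Fix $t$, $n$ and $\epsilon\le\epsilon_0$. By Lemma~\ref{lem:trap}(ii), we can start the process in $\Comp\cap A_{\epsilon e^{-4\kappa n}}$. Then $X_t\in A_\epsilon$ whenever at most $n$ chains occur in $[0,t]$. The probability of this last event tends to $1$ as $n\to\infty$, while $\pi_\Comp(A_\epsilon)$ and $\pi_\Omega(A_\epsilon)$ tend to $0$ with $\epsilon$. This proves (b). \finish

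The argument applies unchanged to any refreshment times that are independent of the configuration and almost surely do not accumulate.

\subsection{Proof of Theorem~\ref{th:threshold}(a)}

Assume $N<\sqrt2L$, and fix $r_1$ with $1<r_1<\min(\sqrt2,\sqrt2L/N)$. Let $G_r(x)$ be the graph on $\{1,\dots,N\}$ that joins two centres by their shortest segment when their distance is at most $r$. The proof rests on the fact that this graph cannot wind around both axes.

\begin{lemma}\label{lem:height}
Suppose that $0<r\le r_1$ and $r<\sqrt2\rho(x)$. There are $k\in\{1,2\}$ and $H\in\R^N$ such that, on every edge of $G_r(x)$, the $k$-th coordinate of the vector from $x_i$ to $x_j$ equals $H_j-H_i$.
\end{lemma}

\noindent\emph{Proof.} Edges meet only at common vertices. Indeed, a convex quadrilateral with sides at least $\rho(x)$ has an angle of at least $90^\circ$, and hence a diagonal of length at least $\sqrt2\rho(x)>r$. Also, no centre lies inside an edge, since $r<2\rho(x)$.

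The edge vectors of an oriented simple cycle add up to $Lz$ for some $z\in\Z^2$, its \emph{class}. Since $L|z|\le Nr<\sqrt2L$, the possible classes are $0$, $\pm u_1$ and $\pm u_2$. Suppose that there are simple cycles $\Gamma_1$ and $\Gamma_2$ of classes $u_1$ and $u_2$. They intersect on the torus, so they share a vertex.

If they share exactly one vertex, then $N\ge2L/r-1$. As $L/r>2$, this gives $N>\sqrt2L/r$, a contradiction.

Otherwise, cut $\Gamma_2$ at the common vertices. Each piece is either an edge of $\Gamma_1$, or a path that can be closed into a simple cycle along either of two arcs of $\Gamma_1$. In the second case, the two classes differ by $\pm u_1$. Both belong to $\{0,\pm u_1,\pm u_2\}$, so both have second coordinate zero. Now the second coordinate of the centres has a real-valued lift along $\Gamma_1$. We have just shown that the vertical displacement along each piece equals the increment of this lift between its ends. The total vertical displacement along $\Gamma_2$ is therefore zero, again a contradiction.

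Hence, for some $k$, every cycle has a class with vanishing $k$-th coordinate. Summing the $k$-th coordinates of the edge vectors along paths defines $H$. \finish

\step{(i) Uniform escape from the boundary.} We adapt the ordered expansion of \cite{DLM,MGM}, with the order now supplied by Lemma~\ref{lem:height}. Let $b=(r_1-1)/(10N)$, and consider the intervals
\[
J_l=\big[(2N-2l+1)b,\ (2N-2l+2)b\big],\qquad1\le l\le N.
\]
Given $y\in\Oc$, apply the lemma to $G_{r_1}(y)$, and order the disks so that $H_{i_1}\ge\dots\ge H_{i_N}$. For $l=1,\dots,N$ in turn, move disk $i_l$ along $u_k$ by an amount $\tau_l\in J_l$.

Consider an edge $\{i_l,i_{l'}\}$ with $l<l'$. The $k$-th coordinate of the vector from $i_{l'}$ to $i_l$ is initially non-negative. It first increases by $\tau_l$, and later decreases by $\tau_{l'}\le\tau_l-b$. This pair therefore does not collide, and its final distance is at least $r_2=\sqrt{1+b^2}$. A pair that is not an edge stays at distance at least $r_1-2Nb>r_2$. Thus no collision occurs, and the final configuration has $\rho\ge r_2$.

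Let $t_1=2N^2b+1$, and start the process from any state in $\Oc\times\V$. Require exactly $N$ refreshments in $[0,t_1]$, such that the $N$ time intervals following them, the last one ending at $t_1$, have lengths in $J_1,\dots,J_N$. Require also that they select $(u_k,i_1),\dots,(u_k,i_N)$, for the configuration $y$ reached at the first refreshment. This gives
\begin{equation}\label{eq:escape}
\mathbb{P}_{(x,v)}\big(\rho(X_{t_1})\ge r_2\big)\ge e^{-\lambda t_1}\Big(\frac{\lambda b}{2N}\Big)^N\qquad\text{for all }(x,v)\in\Oc\times\V.
\end{equation}

\step{(ii) Local connectivity.} Write $U_r=\{\rho>r\}$. We claim that, for $0<r\le1$, every $p$ with $\rho(p)\ge r$ lies in the closure of $U_r$ and has a neighbourhood that meets only one component of $U_r$.

Only the case $\rho(p)=r$ needs a proof. Apply Lemma~\ref{lem:height} to $G_r(p)$, and assume by symmetry that $k=2$. For $x$ near $p$, set $x_i^\tau=x_i+\tau H_iu_2$ for $0\le\tau\le\tau_0$, where $\tau_0$ is small. Along this path, the pairs that form horizontal edges of $G_r(p)$ keep their distance. The pairs that form other edges move strictly apart, and all remaining distances stay greater than $r$. So the path stays in $U_r$ if it starts there. Since $\tau_0$ can be arbitrarily small, it suffices to prove the claim at $p^{\tau_0}$. In other words, we may assume that all edges of $G_r(p)$ are horizontal.

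The graph is then a disjoint union of horizontal paths and horizontal rings, each ring having $L/r\ge4$ vertices. Write $x_i=p_i+(\xi_i,\chi_i)$, with $\xi$ and $\chi$ in a small open cube centred at $0\in\R^N$. The condition $x\in U_r$ becomes
\[
\xi_j-\xi_i>\sqrt{r^2-(\chi_j-\chi_i)^2}-r
\]
for every edge $(i,j)$, oriented from left to right. For fixed $\chi$, the solutions $\xi$ form a convex set. If $\chi$ is constant on some ring, summing around that ring shows that this set is empty. Otherwise it contains arbitrarily small vectors. Indeed, all right-hand sides are non-positive, and each ring has an edge where the right-hand side is negative. It then suffices to let $\xi$ increase very slightly along all the other edges.

The admissible $\chi$ thus form a cube with finitely many subspaces of codimension at least $3$ removed. This set is connected, and dense in the cube. An open set with convex fibres over a connected base is connected. So the part of $U_r$ in this neighbourhood of $p$ is connected and accumulates at $p$, as claimed.

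\step{(iii) Connectivity of $\Omega$.} Let $x,x'\in\Omega$. They are joined by a path in $U_0$, the space of $N$ distinct points on the torus. Let $r\in(0,1]$ be the supremum of those $r'\le1$ for which they are joined in $U_{r'}$. For every $r'<r$, they belong to one component of the compact set $\{\rho\ge r'\}$. A decreasing intersection of compact connected sets is connected, so they belong to one component of $\{\rho\ge r\}$.

By step (ii), each point of $\{\rho\ge r\}$ lies in the closure of exactly one component of $U_r$, and this component is a locally constant function of the point. Hence $x$ and $x'$ are joined by a path in $U_r$. By compactness, this path lies in $U_{r'}$ for some $r'>r$. The definition of $r$ forces $r=1$, and so $\Omega=U_1$ is connected.

\step{(iv) Minorisation.} Let $[x]=(x_i-x_N)_{i<N}\in\T^{N-1}$ be the configuration up to translation. The process $([X_t],V_t)$ is Markov. By step (iii), the compact set $[\{\rho\ge r_2\}]$ is contained in a compact connected subset $\mathcal K$ of $[\Omega]$. Choose $t_2>0$ such that the open set $\mathcal O=[\{\rho>1+t_2\}]$ contains $\mathcal K$. A process started in $\mathcal O$ has no collision before time $t_2$.

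Fix $v,v'\in\V$, and start with $V_0=v$. Condition on having exactly $2N+1$ refreshments in $[0,t_2]$, of which the first $2N$ enumerate $\V$ in a fixed order and the last selects $v'$. The $2N+2$ durations are then uniform on the simplex of total length $t_2$. The displacement of $[X]$ is a linear function of them. It maps the hyperplane of the simplex onto $\R^{2N-2}$, because a common translation can absorb the constraint on the total length. It vanishes when each element of $\V$ is used for a total time $t_2/(2N)$, which happens at an interior point of the simplex. Consequently there are $c_2,\varrho>0$ such that
\begin{equation}\label{eq:minor}
\mathbb{P}_{(x,v)}\big([X_{t_2}]\in\cdot\,,\,V_{t_2}=v'\big)\ge c_2\,\mathrm{Leb}\big(\cdot\cap B([x],\varrho)\big)
\end{equation}
for all $[x]\in\mathcal O$ and all $v,v'\in\V$. Decrease $\varrho$ so that the $\varrho$-neighbourhood of $\mathcal K$ lies in $\mathcal O$.

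Fix $o\in\mathcal K$. Since $\mathcal K$ is compact and connected, there is $n\ge1$ such that every point of $\mathcal K$ is joined to $o$ by exactly $n$ steps in $\mathcal K$ of length less than $\varrho/3$, repetitions being allowed. Apply \eqref{eq:escape}, and then apply \eqref{eq:minor} along the balls of radius $\varrho/3$ around these points. From every initial state, the law of $([X],V)$ at time $t_1+nt_2$ dominates one fixed positive multiple of the uniform law on $B(o,\varrho/3)\times\V$. This is Doeblin's condition. Together with invariance, it gives exponential convergence in total variation, uniformly in the initial state. \finish

\section{Scope of the bounds}
\label{sec:scope}

Theorem~\ref{th:slow}(a) rules out any estimate of the form $K(x,N)\exp(-n/\mathrm{poly}(N))$ for the distance to equilibrium after $n$ chains at fixed positive density, whatever the prefactor $K(x,N)$. Since the theorem counts chains, a very large refreshment rate only moves the cost to the number of refreshments. For $\eta<1/8$, this contrasts with the $O(N\log N)$ mixing time of the reversible algorithm of \cite{KMM}.

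The slow observables are, however, indicators of very rare events, and the constant $a(x)$ given by the proof is extremely small. We obtain no lower bound on the time needed to reach a fixed accuracy from a typical configuration, nor on the correlation times of the usual physical observables. For instance, Theorem~\ref{th:slow}(b) applies to the polytope sampler of \cite{KK} at $\eta=0.698$, and is compatible with the $N^{1/4}$ growth measured there for the orientational correlation time. A polynomial guarantee for straight ECMC must be of such a restricted kind, or must add moves that are not slides.

The proofs do not cover soft spheres, or the variants of ECMC that change direction at every collision. We also prove no matching upper bound on the relaxation time, and we do not know whether $\sqrt N$ can be replaced by $N$ in the exponent.

\end{document}
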